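# The Nonparametric Deconvolution Problem with Local Data and Arbitrary Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Gaussian error, a density can be recovered at a point $x$ from the derivatives of the observed density at $x$. We determine the error distributions for which local recovery is possible. Let the error have any known distribution on the real line, with characteristic function $\phi$. Some estimator using only the observations in intervals shrinking to $x$ is consistent at $x$ for every bounded continuous density if and only if either $1/\phi$ is entire of exponential type zero or the error is quasi-analytic. The latter means that no nonzero bounded integrable function, convolved with the error, vanishes on an interval. In both cases a linear combination of derivative estimates is consistent. Over a Hölder ball, a polynomial rate is attainable from every interval about $x$ if and only if $1/\phi$ is a polynomial. An infinitely divisible error is quasi-analytic if and only if its Lévy process has unbounded variation.

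**Key words:** Deconvolution; Local estimator; Consistency; Quasi-analyticity; Entire functions; Legendre polynomials.

## 1. INTRODUCTION

The deconvolution problem asks for the density $f$ of a real random variable $X$, given independent copies $Y_1,\dots,Y_n$ of

$$Y=X+Z.$$

Here the error $Z$ is independent of $X$ and has a known distribution with characteristic function $\phi$. Write $g$ for the density of $Y$. The usual estimators of $f(x)$ divide by $\phi$, and so they use observations from the whole line. We ask when the observations near $x$ are enough. The question also arises whenever an instrument records only the values in a limited range.

Hirschman and Widder (1955) inverted convolution with a Pólya frequency function by limits of differential operators and shifts. For Gaussian error, Rooney (1957) expressed $f(x)$ as the Abel sum of a series in the derivatives of $g$ at $x$. For the complete sample, Devroye (1989) proved consistency when $\phi\ne0$ almost everywhere, and Fan (1991) found the optimal rates for ordinary smooth and supersmooth errors. Masry and Rice (1992) and Cho and Park (1996) built Gaussian deconvolution estimators from derivative estimates. Cho and Park closed with the suggestion that other error distributions could be treated similarly. More recently, Belomestny and Goldenshluger (2021) allowed $\phi$ to have zeros, and Tai and Aragam (2023) estimated finite Gaussian mixtures from the observations in an interval.

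We settle the suggestion of Cho and Park for estimators based on shrinking intervals. With no assumption on the error, Theorem 2.6 shows that exactly two mechanisms permit such estimation. Either every piece of $g$ determines all of $f$, as for normal or Cauchy error, or $1/\phi$ is entire of exponential type zero, as for Laplace error. In every other case no formula in the derivatives of $g$ at $x$, linear or not, can give $f(x)$ for all smooth densities. Theorem 2.5 treats fixed intervals, and Theorem 2.7 identifies the errors that allow polynomial rates. Section 3 makes the classification explicit for infinitely divisible errors, and for Fan's classes under a moment condition. For example, chi-square error permits local estimation if and only if its number of degrees of freedom is even.

Several ideas come from harmonic analysis. The normal family argument in Proposition 2.4 adapts the classical treatment of weighted approximation by exponentials; see Levinson and McKean (1964), Pitt (1983) and Koosis (1988). Proposition 2.1 is an analogue of the type alternative of Poltoratski (2019). Those works use weighted $L_p$ or uniform norms in the frequency variable, whereas differences of densities must be integrable in the original variable. Proposition 2.3 is an elementary form of the locality of infinite order differential operators, known from hyperfunction theory. Theorem 2.7 is a statistical counterpart of the theorem of Peetre (1959) that local linear operators are differential operators.

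## 2. ESTIMATOR

Let $\nu$ be the distribution of $Z$, so that $g=f*\nu$. For an integrable function $u$ put

$$\phi_u(z)=\int e^{izx}u(x)\,dx,\qquad \tilde u(z)=\phi_u(-z).$$

The letters $C$ and $c$ denote positive constants.

A *window* is a nonempty bounded open interval $I=(\alpha,\beta)$. An estimator is *based on $I$* if it is a function of the sample in which every $Y_i\notin I$ has been replaced by a blank. Its distribution depends on $f$ only through the restriction of $g$ to $I$. A sequence of estimators is *local at $x$* if its $n$-th member is based on $(x-h_n,x+h_n)$ for some nonrandom $h_n\to0$.

A quantity is *identified from $I$* on a class of densities if it has the same value at any two members whose $g$'s agree on $I$. This is necessary for consistent estimation based on $I$.

Let $\mathcal F$ be the class of bounded continuous densities. For fixed $s,M>0$, let $\mathcal F_s(M)$ be the class of densities with Hölder norm $\|f\|_{C^s}\le M$. Let $\mathcal U=L_1\cap L_\infty$, with complex values and norm $\|u\|=\|u\|_1+\|u\|_\infty$, and put

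$$\mathcal N(I)=\{u\in\mathcal U:\ u*\nu=0\text{ a.e. on }I\}.$$

We call $\nu$ *quasi-analytic* if $\mathcal N(I)=\{0\}$ for every window $I$. We call $\nu$ *invertible on* $[a,b]$ if $\phi$ has no real zero and $1/\phi$ extends to an entire function $\Psi$ such that, for every $\eta>0$,

$$|\Psi(t+iy)|\le C_\eta\exp\{\max(ay,by)+\eta|t|+\eta|y|\}. \tag{2.1}$$

For $a=b=0$ this says that $1/\phi$ is entire of exponential type zero.

First, the length of the window plays no part in quasi-analyticity.

**Proposition 2.1.** If $\mathcal N(I)\ne\{0\}$ for one window, then the same holds for every window.

**Proof.** By translation take $I=(-h,h)$. Let $0\ne u\in\mathcal N(I)$ and $v=u*\nu$. If $v=0$ there is nothing to prove. Otherwise write $v=v_++v_-$, with the two parts supported in $[h,\infty)$ and $(-\infty,-h]$. The function $u_1=u*(v_+-v_-)$ belongs to $\mathcal U$, and

$$u_1*\nu=v_+*v_+-v_-*v_-.$$

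The two terms are supported in $[2h,\infty)$ and $(-\infty,-2h]$. They are not both zero, since their transforms are $\phi_{v_\pm}^2$. Thus $0\ne u_1\in\mathcal N((-2h,2h))$. Iteration and translation finish the proof. ∎

Next we need three elementary facts. Define

$$AL(x)=\int L(x+z)\,\nu(dz),\qquad \|K\|_*=\sup_{\|u\|\le1}\Big|\int Ku\Big|,$$

$$\|u\|_{(s)}=\|u\|_{C^s}+\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|u|.$$

Then $\int (AL)u=\int L\,(u*\nu)$ and $\|K\|_*\le\min(\|K\|_1,\|K\|_\infty)$. Let $\mathcal D_0$ consist of the functions in $C_c^\infty(\mathbb R)$ with integral zero, and let $\mathcal D_0(\epsilon)$ consist of those supported in $(-\epsilon,\epsilon)$.

**Lemma 2.2.** (a) If $K\in L_1$ and $\int Ku=0$ for all $u\in\mathcal N(I)$, then there are $L_j\in C_c^\infty(I)$ with $\|AL_j-K\|_*\to0$. They can be taken real if $K$ is real.

(b) There is $c_0=c_0(s,M)>0$ such that every real $u$ with $\int u=0$ and $\|u\|_{(s)}\le c_0$ is a difference of two members of $\mathcal F_s(M)$.

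(c) Let $\epsilon>0$. Suppose that for each $K\in\mathcal D_0(\epsilon)$ there is an entire $F_K$ with $F_K\phi=\tilde K$ on $\mathbb R$. Then $\phi$ has no real zero, $1/\phi$ extends to an entire function $\Psi$, and $F_K=\Psi\tilde K$.

**Proof.** (a) A continuous linear functional on $(L_1,\|\cdot\|_*)$ is integration against some $u\in L_\infty$. Testing it on bounded functions of compact support shows that $u\in L_1$. It annihilates every $AL$ exactly when $u\in\mathcal N(I)$. Now apply the Hahn–Banach theorem, and take real parts if $K$ is real.

(b) Take $0\le\chi\in C_c^\infty$ with $\chi\ge1$ on $[0,1]$, and put $m=\sum_j(\sup_{[j,j+1]}|u|)\,\chi(\cdot-j)$. Then $m\ge|u|$ and $\|m\|_{C^s}+\|m\|_1\le Cc_0$. Fix $f_0\in\mathcal F_s(M/2)$. For small $c_0$, both $f_2=m+(1-\int m)f_0$ and $f_1=f_2+u$ belong to $\mathcal F_s(M)$.

(c) For nonzero $K$ and $K'$ we have $F_K\tilde K'=F_{K'}\tilde K$ on $\mathbb R$. Hence the meromorphic function $\Psi=F_K/\tilde K$ does not depend on $K$. For each $z\ne0$ some $K$ has $\tilde K(z)\neq0$, so the only possible pole is $0$. But $\Psi\phi=1$ on $\mathbb R$ outside a discrete set, and $\phi(0)=1$. Thus $\Psi$ is entire, and $\Psi\phi=1$ on $\mathbb R$ by continuity. ∎

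**Proposition 2.3.** If $\nu$ is invertible on $[a,b]$, then every $u\in\mathcal N((\alpha,\beta))$ vanishes a.e. on $(\alpha-a,\beta-b)$.

**Proof.** Let $v=u*\nu$, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put

$$W_\sigma(y)=\frac1{2\pi}\int e^{ity}\Psi(t)e^{-\sigma^2t^2/2}\,dt.$$

Fubini's theorem gives $(u*\varphi_\sigma)(x)=\int W_\sigma(y)v(x+y)\,dy$.

Fix $\delta>0$ and let $y\ge b+\delta$. Move the line of integration to $\operatorname{Im}t=2\delta/(3\sigma^2)$ and use (2.1) with $\eta=\delta/3$. This gives

$$|W_\sigma(y)|\le C\sigma^{-1}e^{-\delta^2/(6\sigma^2)}.$$

Moving the line downward gives the same bound for $y\le a-\delta$.

If $\alpha-a+\delta<x<\beta-b-\delta$, then $v(x+y)=0$ for almost all $y\in[a-\delta,b+\delta]$. Since $v\in L_1$, we obtain $(u*\varphi_\sigma)(x)\to0$ as $\sigma\to0$. Finally, $u*\varphi_\sigma\to u$ almost everywhere, and $\delta$ is arbitrary. ∎

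For the converse we use the theory of Krein and Cartwright (Levin 1996, Lecture 16). Say that a nonzero entire function $F$ has *bounded type* if, on each side of some horizontal line, it is a quotient of bounded analytic functions. This holds if $\log|F|$ has a positive harmonic majorant on each side. Put

$$h_\pm(F)=\limsup_{y\to\infty}y^{-1}\log|F(\pm iy)|.$$

Such an $F$ has exponential type, is of bounded type for every horizontal line, and satisfies (2.1) with $[a,b]=[-h_-(F),h_+(F)]$. Moreover $h_++h_-\ge0$, and $h_\pm$ are additive under multiplication.

**Proposition 2.4.** Suppose that $\nu$ is not quasi-analytic. Let $I=(\alpha,\beta)$, and let $0\ne K\in C_c^\infty(\mathbb R)$ satisfy $\int Ku=0$ for all $u\in\mathcal N(I)$. Then there is an entire function $F$ of bounded type such that

$$F\phi=\tilde K\ \text{ on }\mathbb R,\qquad h_+(F)\le\beta,\qquad h_-(F)\le-\alpha.$$

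**Proof.** First, $\phi$ does not vanish on an interval. Otherwise every Schwartz function with transform supported there would lie in $\mathcal N(I)$. The entire function $\tilde K$ would then vanish on that interval, which is impossible.

Choose $R$ with $I\subset(-R,R)$. By Proposition 2.1 there is $0\ne u\in\mathcal N((-R,R))$, and by the first paragraph $v=u*\nu\ne0$. After a reflection of the line if necessary, $v_+=v1_{(R,\infty)}\ne0$. Its transform $G=\phi_{v_+}$ is bounded, analytic and not identically zero in the upper half-plane.

Take $L_j$ from Lemma 2.2(a) and put

$$w_j(r)=\int L_j(y)v(y+r)\,dy=\int AL_j(x)\,u(x+r)\,dx.$$

Then $|w_j(r)|\le\|AL_j\|_*\|u\|\le C$, uniformly in $j$ and $r$. The integral $\int L_j(y)v_+(y+r)\,dy$ equals $w_j(r)$ for $r>0$ and is zero for $r\le0$. Taking transforms,

$$|\tilde L_j(z)G(z)|=\Big|\int_0^\infty e^{izr}w_j(r)\,dr\Big|\le\frac{C}{\operatorname{Im}z},\qquad \operatorname{Im}z>0. \tag{2.2}$$

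For $l=1,2$ let $q_l(t)=\log^+\{C/|G(t+il)|\}$. Since $G$ is bounded and nonzero, $\int q_l(t)(1+t^2)^{-1}dt<\infty$. The function $e^{i\beta z}\tilde L_j(z)$ is bounded above the line $\operatorname{Im}z=l$, and $e^{i\alpha z}\tilde L_j(z)$ is bounded below it. Hence (2.2) and the Poisson inequality give, for $y\ne l$,

$$\log|\tilde L_j(t+iy)|\le\max\{\alpha(y-l),\beta(y-l)\}+\frac1\pi\int\frac{|y-l|\,q_l(r)}{(t-r)^2+(y-l)^2}\,dr. \tag{2.3}$$

The half-planes $y>1$ and $y<2$ cover the plane, so the $\tilde L_j$ are locally uniformly bounded. By Montel's theorem a subsequence converges locally uniformly to an entire function $F$, which also satisfies (2.3).

Let $u_0$ be any function with $\phi_{u_0}\in C_c^\infty$. Then $u_0\in\mathcal U$, and

$$\frac1{2\pi}\int\tilde L_j\,\phi\,\phi_{u_0}=\int (AL_j)u_0\ \longrightarrow\ \int Ku_0=\frac1{2\pi}\int\tilde K\phi_{u_0}.$$

Thus $F\phi=\tilde K$, and in particular $F\neq0$. By (2.3) with $l=1$, $F$ has bounded type. At $t=0$ the Poisson integral in (2.3) is $o(|y|)$, which gives the bounds on $h_\pm(F)$. ∎

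We can now say which windows determine $f(x)$.

**Theorem 2.5.** Let $\nu$ be any error distribution, $I$ a window and $x\in\mathbb R$.

(a) Suppose that $\nu$ is quasi-analytic, or is invertible on a compact interval $J$ with $x+J\subset I$. Then some sequence of linear estimators based on $I$ converges in mean square to $f(x)$ for every $f\in\mathcal F$.

(b) Suppose that $\nu$ is not quasi-analytic and that $f(x)$ is identified from $I$ on $\mathcal F_s(M)$. Then $\nu$ is invertible on $\bar I-x$.

(c) Suppose that $\nu$ is not quasi-analytic and that $\phi$ is not the restriction of a function meromorphic in the plane. Let $K_0$ be bounded, compactly supported and not a.e. zero. Then $\int K_0f$ is not identified on $\mathcal F_s(M)$ from any window.

**Proof.** By translation take $x=0$.

(a) By assumption or by Proposition 2.3, all members of $\mathcal N(I)$ vanish a.e. on a common neighbourhood of $0$. Let $K_j\in C_c^\infty(-1/j,1/j)$ be a probability density. For large $j$, Lemma 2.2(a) gives a real $L_j\in C_c^\infty(I)$ with $\|AL_j-K_j\|_*<1/j$. The statistic $T_{n,j}=n^{-1}\sum_iL_j(Y_i)$ has mean $\int(AL_j)f$. Therefore

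$$|ET_{n,j}-f(0)|\le\frac{1+\|f\|_\infty}{j}+\sup_{|y|<1/j}|f(y)-f(0)|,\qquad \operatorname{Var}T_{n,j}\le\frac{\|L_j\|_\infty^2}{n}. \tag{2.4}$$

Let $j=j(n)\to\infty$ so slowly that $\|L_j\|_\infty^2/n\to0$. This choice does not depend on $f$.

(b) Let $I_\epsilon=(\alpha-\epsilon,\beta+\epsilon)$, $0\ne K\in\mathcal D_0(\epsilon)$ and $u\in\mathcal N(I_\epsilon)$. The function

$$u_1(x)=\int K(y)u(x+y)\,dy$$

satisfies $\|u_1\|_{(s)}<\infty$, $\int u_1=0$, and $u_1*\nu=0$ on $I$. Apply Lemma 2.2(b) to small multiples of its real and imaginary parts. Identification then gives $u_1(0)=0$, that is, $\int Ku=0$.

Proposition 2.4 on $I_\epsilon$ now provides $F_K$, and Lemma 2.2(c) shows that $\Psi=F_K/\tilde K$ is an entire extension of $1/\phi$. It has bounded type, being a quotient of two such functions. The numbers $h_\pm(\tilde K)$ are at most $\epsilon$ and have a nonnegative sum, so each is at least $-\epsilon$. Hence

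$$h_+(\Psi)\le\beta+2\epsilon,\qquad h_-(\Psi)\le-\alpha+2\epsilon.$$

Letting $\epsilon\to0$ proves (2.1) for $[\alpha,\beta]$.

(c) If $\int K_0f$ were identified from $I$, the same argument would give $0=\int K_0u_1=\int(K_0*K)u$ for all $u\in\mathcal N(I_\epsilon)$. Here $0\ne K_0*K\in C_c^\infty$. By Proposition 2.4, $\phi$ would be a quotient of entire functions. ∎

To construct the local estimator, let $p_l$ be the orthonormal Legendre polynomials on $(-1,1)$, and put

$$G_{k,d}(y)=\sum_{l=0}^dp_l^{(k)}(0)\,p_l(y)\,1_{\{|y|<1\}}.$$

The Legendre series estimate of $g$ on $(x-h_n,x+h_n)$, of degree $d(n)$, has $k$-th derivative at $x$ equal to

$$\hat g_n^{(k)}(x)=\frac1{nh_n^{k+1}}\sum_{i=1}^nG_{k,d(n)}\Big(\frac{Y_i-x}{h_n}\Big).$$

Our estimator is

$$\hat f_n(x)=\sum_{k=0}^{d(n)}a_k(n)\,\hat g_n^{(k)}(x). \tag{2.5}$$

**Theorem 2.6.** For any error distribution $\nu$ the following are equivalent.

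(i) There are $h_n\to0$, $d(n)$ and $a_k(n)$, depending only on $\nu$, such that (2.5) converges in mean square to $f(x)$ for every $f\in\mathcal F$ and every $x$.

(ii) For some $x,s,M$, some estimator local at $x$ converges in probability to $f(x)$ for every $f\in\mathcal F_s(M)$.

(iii) For some $x,s,M$, the value $f(x)$ is identified on $\mathcal F_s(M)$ from every window containing $x$.

(iv) Either $\nu$ is quasi-analytic, or $1/\phi$ is entire of exponential type zero.

**Proof.** Clearly (i) implies (ii). Next, (ii) implies (iii), because a local estimator is eventually based on any given window containing $x$.

Suppose that (iii) holds and $\nu$ is not quasi-analytic. By Theorem 2.5(b), $\nu$ is invertible on $[-h,h]$ for every $h>0$. Thus $1/\phi$ has type zero, and (iv) holds.

Assume (iv) and let $I_j=(-1/j,1/j)$. By assumption or by Proposition 2.3, every member of $\mathcal N(I_j)$ vanishes a.e. on $I_j$. With $K_j$ as above, we can therefore find a real $L_j\in C_c^\infty(I_j)$ such that $\|AL_j-K_j\|_*<1/j$. Since $\|AL\|_*\le\|L\|_1$, Weierstrass' theorem lets us replace $L_j$ by a polynomial on $I_j$, extended by zero.

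The matrix $(p_l^{(k)}(0))$ is triangular with nonzero diagonal, so $G_{0,d},\dots,G_{d,d}$ span the polynomials of degree at most $d$ on $(-1,1)$. Hence $n^{-1}\sum_iL_j(Y_i-x)$ has the form (2.5) with $h_n=1/j$. Now (2.4), applied to $f(x+\cdot)$ with the same slow choice of $j(n)$, proves (i). ∎

Finally we consider rates. Put

$$r_n(I)=\inf_{T}\ \sup_{f\in\mathcal F_s(M)}E|T-f(0)|,$$

where $T$ runs over all estimators based on $I$.

**Theorem 2.7.** Let $\nu$ be any error distribution and $I=(\alpha,\beta)$ a window.

(a) Suppose that $r_n(I)=O(n^{-\kappa})$ for some $\kappa>0$. Then $\nu$ is not quasi-analytic, and $1/\phi$ extends to an entire function $\Psi$ such that, for some $p\ge0$,

$$|\Psi(z)|\le C(1+|z|)^p\exp\{\max(\alpha\operatorname{Im}z,\ \beta\operatorname{Im}z)\}. \tag{2.6}$$

(b) Conversely, if $1/\phi$ has an entire extension satisfying (2.6) with $[\alpha,\beta]$ replaced by a compact interval $J\subset I$, then $r_n(I)=O(n^{-s/(2s+2p+1)})$.

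(c) The risk $r_n(I)$ decays polynomially for every window containing $0$ if and only if $1/\phi$ is a polynomial. If its degree is $p$, a local estimator attains the rate $n^{-s/(2s+2p+1)}$.

**Proof.** (a) We may assume $\kappa\le1$. The proof constructs approximate inverses of $\nu$ and shows that they converge.

Let $u\in\mathcal D_0$ be real, with $\|u\|_{(s)}\le c_0$ and $\|u*\nu\|_{L_1(I)}\le1/(2n)$. Write $u=f_1-f_2$ as in Lemma 2.2(b). The laws of the two blanked samples are within total variation distance $1/2$, so the two-point inequality gives $r_n(I)\ge|u(0)|/4$. By homogeneity, every real $u\in\mathcal D_0$ satisfies

$$|u(0)|\le Cn^{-\kappa}\|u\|_{(s)}+Cn\|u*\nu\|_{L_1(I)}.$$

Apply the Hahn–Banach theorem to the pairs $(u,(u*\nu)|_I)$. It gives a function $\Lambda_n$, supported in $-\bar I$ and with $\|\Lambda_n\|_\infty\le Cn$, such that

$$|u(0)-(\Lambda_n*\nu*u)(0)|\le Cn^{-\kappa}\|u\|_{(s)}.$$

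Translation changes $\|u\|_{(s)}$ by at most a factor of two. Thus, for complex $u$ also,

$$\|u-\Lambda_n*\nu*u\|_\infty\le Cn^{-\kappa}\|u\|_{(s)},\qquad u\in\mathcal D_0. \tag{2.7}$$

Fix an integer $k\ge4s/\kappa^2$. Let $u\in\mathcal D_0(1)$ with $\|u\|_{C^k}\le1$, and put

$$w=(\Lambda_{2n}-\Lambda_n)*u,\qquad B=\|w\|_\infty.$$

Then $w\in\mathcal D_0$ is supported in a fixed interval, and $\|w\|_{C^k}\le Cn$. By (2.7), $\|w*\nu\|_\infty\le Cn^{-\kappa}$. The interpolation inequality for Hölder norms gives $\|w\|_{(s)}\le CB^{1-s/k}n^{s/k}$.

Now apply (2.7) to $w$, with $m=\lceil n^{\kappa/2}\rceil$ in place of $n$:

$$B\le Cm\,n^{-\kappa}+Cm^{-\kappa}B^{1-s/k}n^{s/k}\le Cn^{-\kappa/2}+Cn^{-\kappa^2/4}B^{1-s/k}.$$

If the first term on the right is the larger, then $B\le Cn^{-\kappa/2}$. Otherwise $B\le Cn^{-\kappa^2k/(4s)}\le Cn^{-1}$. In both cases $B\le Cn^{-\kappa/2}$.

These bounds are summable along $n=2^j$. Hence, for each $u\in\mathcal D_0(1)$, the functions $\Lambda_{2^j}*u$ converge uniformly to a function $w_u$, and by (2.7)

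$$w_u*\nu=u,\qquad \|w_u\|_\infty\le C\|u\|_{C^k},\qquad \operatorname{supp}w_u\subset\operatorname{supp}u-\bar I.$$

In particular $\nu$ is not quasi-analytic. Since $\phi_{w_u}\phi=\phi_u$, Lemma 2.2(c) shows that $\Psi$ is entire and that $\phi_{w_u}=\Psi\phi_u$.

Given $|z|\ge1$, put $\delta=1/|z|$ and take

$$u(x)=\frac{d}{dx}\{e^{-izx}\delta^{-1}\chi(x/\delta)\},\qquad \chi\in C_c^\infty(-1,1),\quad\int\chi=1.$$

Then $\phi_u(z)=-iz$, $\|u\|_{C^k}\le C|z|^{k+2}$ and $\operatorname{supp}u\subset(-\delta,\delta)$. The bounds on the size and support of $w_u$ now give (2.6).

(b) Choose a real $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Define $L$ by $\tilde L(t)=\Psi(t)\tilde K(\delta t)$. By the Paley–Wiener theorem, $L$ is supported in $J+[-\delta,\delta]$, which lies in $I$ for small $\delta$. The estimator $n^{-1}\sum_iL(Y_i)$ has mean

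$$\int\delta^{-1}K(y/\delta)f(y)\,dy=f(0)+O(\delta^s).$$

Its variance is at most $M\|L\|_2^2/n\le C\delta^{-2p-1}/n$. Take $\delta=n^{-1/(2s+2p+1)}$.

(c) If (2.6) holds for every window containing $0$, the Paley–Wiener–Schwartz theorem makes $\Psi$ the transform of a distribution supported at $0$. Thus $\Psi$ is a polynomial. Conversely, (b) then applies with $J=\{0\}$, and its estimator is local. ∎

## 3. EXAMPLES

In this section we decide quasi-analyticity for the usual errors. For a Lipschitz function $\omega\ge0$ on $\mathbb R$, put

$$S(\omega)=\int\frac{\omega(t)}{1+t^2}\,dt.$$

We use two classical theorems.

- If $S(\omega)=\infty$, a complex measure $\mu$ with $\int e^\omega d|\mu|<\infty$ whose transform vanishes on an interval is zero (de Branges 1968, Theorem 63).
- If $S(\omega)<\infty$, some nonzero measure of compact support has a transform bounded by $Ce^{-\omega}$ (Beurling and Malliavin 1962).

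**Proposition 3.1.** Let $\omega\ge0$ be Lipschitz.

(a) If $|\phi|\le Ce^{-\omega}$, $S(\omega)=\infty$, and $\phi$ vanishes on no interval, then $\nu$ is quasi-analytic.

(b) If $|\phi|\ge ce^{-\omega}$, $S(\omega)<\infty$, and $E|Z|^\epsilon<\infty$ for some $\epsilon>0$, then $\nu$ is not quasi-analytic.

**Proof.** (a) Let $u\in\mathcal N(I)$, and let $\rho\ne0$ be smooth with small support. Then $u*\nu*\rho$ vanishes on an interval. De Branges' theorem, applied to $\phi_u\phi\,\phi_\rho\,dt$, gives $\phi_u\phi\,\phi_\rho=0$. The last two factors are nonzero on dense open sets, so $u=0$.

(b) Put $N=2+1/\epsilon$. Apply the Beurling–Malliavin theorem to $N\omega+2\log(1+t^2)$, and convolve the resulting measure with itself. We obtain a nonzero compactly supported function $v$ with

$$|\phi_v|+|\phi_v'|\le Ce^{-N\omega}(1+t^2)^{-2}.$$

It suffices to show that $\phi_v/\phi$ is the transform of an integrable function $u$. Indeed, $u$ is then bounded because $\phi_v/\phi\in L_1$, and $u*\nu=v$ vanishes on a window.

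Write $\|F\|_W$ for the $L_1$ norm of the inverse transform of $F$, so that $\|F\|_W\le C(\|F\|_2+\|F'\|_2)$. By a smooth partition of unity, $\phi_v=\sum_jF_j$, where $F_j$ is supported in $[j-1,j+1]$ and $\|F_j\|_{C^1}\le Ce^{-N\omega(j)}(1+j^2)^{-2}$. On that interval $|\phi|\ge\delta$, where $\delta=ce^{-\omega(j)}$ with a smaller $c$.

Choose $R=C\delta^{-1/\epsilon}\ge1$ with $P(|Z|>R)\le\delta/4$. Split $\phi=\phi_1+\phi_2$ according as $|Z|\le R$ or $|Z|>R$. On the interval, $|\phi_1|\ge3\delta/4$ and $|\phi_1'|\le R$. Multiplication by $\phi_2$ has norm at most $\delta/4$ for $\|\cdot\|_W$. The series $F_j/\phi=\sum_k(-\phi_2)^kF_j\phi_1^{-k-1}$ therefore gives

$$\|F_j/\phi\|_W\le C\|F_j\|_{C^1}\sum_{k\ge0}(k+1)R\Big(\frac\delta4\Big)^k\Big(\frac4{3\delta}\Big)^{k+2}\le C\|F_j\|_{C^1}\delta^{-N}.$$

This is summable in $j$. ∎

**Theorem 3.2.** Let $\nu$ be infinitely divisible, with Gaussian variance $\sigma^2$ and Lévy measure $\Pi$. Then $\nu$ is quasi-analytic if and only if

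$$\sigma^2>0\quad\text{or}\quad\int_{|x|\le1}|x|\,\Pi(dx)=\infty. \tag{3.1}$$

This is the condition that the associated Lévy process has unbounded variation.

**Proof.** The function $\phi$ has no real zero, and

$$-\log|\phi(t)|=\frac{\sigma^2t^2}2+\int(1-\cos tx)\,\Pi(dx).$$

If $\sigma^2>0$, use Proposition 3.1(a) with $\omega(t)=|t|$.

If the integral in (3.1) diverges, put $m_j=\Pi(2^{-j-1}<|x|\le2^{-j})$ for $j\ge0$, so that $\sum2^{-j}m_j=\infty$. For $2^j\le|t|\le2^{j+1}$ we have $-\log|\phi(t)|\ge m_j/10$. Let $\omega$ be even and zero on $[-1,1]$. On $[2^j,2^{j+1}]$ let it be the symmetric tent of height $\min(m_j/10,2^j)$. Then $\omega$ is Lipschitz, $|\phi|\le e^{-\omega}$, and

$$S(\omega)\ge c\sum_j\min(2^{-j}m_j/10,\,1)=\infty.$$

Proposition 3.1(a) applies again.

Now suppose that (3.1) fails. Write $\nu=\nu_1*\nu_2$, where $\nu_2$ is the compound Poisson law of the jumps larger than one in absolute value. The law $\nu_1$ has all moments, and its characteristic function has modulus $e^{-\omega}$, where

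$$\omega(t)=\int_{|x|\le1}(1-\cos tx)\,\Pi(dx).$$

This $\omega$ is Lipschitz, and $S(\omega)\le\pi\int_{|x|\le1}|x|\,\Pi(dx)<\infty$. By Proposition 3.1(b), some nonzero $u_1\in\mathcal U$ has $u_1*\nu_1=0$ on a window. Since $\nu_2$ is the convolution exponential of a finite signed measure, it has a convolution inverse $\nu_2^{-1}$ of finite variation. Then $u=u_1*\nu_2^{-1}\in\mathcal U$ is nonzero and $u*\nu=u_1*\nu_1$. ∎

The next theorem covers the ordinary smooth and supersmooth errors. Say that *local estimation is possible* when the conditions of Theorem 2.6 hold.

**Theorem 3.3.** Assume that $\phi$ has no real zero. In (b) and (c) assume also that $E|Z|^\epsilon<\infty$ for some $\epsilon>0$.

(a) If $|\phi(t)|\le Ce^{-c|t|}$, then $\nu$ is quasi-analytic, and so local estimation is possible.

(b) If $|\phi(t)|\ge c(1+|t|)^{-p}$ for some $p\ge0$, then local estimation is possible if and only if $1/\phi$ is a polynomial.

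(c) If $|\phi(t)|\ge ce^{-C|t|^\gamma}$ with $0<\gamma<1$, then local estimation is possible if and only if $1/\phi$ is entire of type zero. In that case $r_n(I)=O((\log n)^{-s/\gamma})$ for every window containing $0$.

**Proof.** Part (a) follows from Proposition 3.1(a). In (b) and (c), Proposition 3.1(b) excludes quasi-analyticity, so Theorem 2.6 gives the criteria. For (b), recall that an entire function of type zero with polynomial growth on $\mathbb R$ is a polynomial.

It remains to prove the rate. Take $[-h,h]\subset I$ and $\gamma<\gamma'<1$. Let $\chi$ be a real Gevrey cutoff supported in $[-h,h]$, equal to one near $0$, with $|\tilde\chi(t)|\le Ce^{-|t|^{\gamma'}}$. Let $K$ be a real Schwartz function whose transform is supported in $[-1,1]$ and equals one near $0$. Put

$$\rho(y)=\chi(y)\,\Omega K(\Omega y),\qquad \tilde L=\Psi\tilde\rho.$$

Since $|t|^\gamma\le|t-r|^\gamma+|r|^\gamma$,

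$$\|\tilde L\|_1\le C\int_{-\Omega}^{\Omega}\int e^{C|t|^\gamma}|\tilde\chi(t-r)|\,dt\,dr\le C\Omega e^{C\Omega^\gamma}.$$

The function $\tilde L$ has exponential type at most $h$, so $L$ is supported in $[-h,h]$. The estimator $n^{-1}\sum_iL(Y_i)$ has mean $\int\rho f=f(0)+O(\Omega^{-s})$. Its standard deviation is at most $C\Omega e^{C\Omega^\gamma}n^{-1/2}$. Take $\Omega=(c\log n)^{1/\gamma}$ with $c$ small. ∎

The rates in Theorems 2.7(c) and 3.3(c) are those which Fan (1991) proved optimal for the complete sample under his conditions on the error. For such errors, whenever local estimation is possible, a fixed window about the point loses nothing in the rate.

Table 3.1 lists some consequences. An error that is bounded on one side is never quasi-analytic, as a function $u$ supported far to that error's unbounded side of the window shows. In the third row, the $\xi_j$ are independent standard Laplace variables.

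**Table 3.1.** Recovery from a bounded window.

| Error | Reason | Conclusion |
|---|---|---|
| Normal, Cauchy, Student, logistic, Gumbel, stable of index $\ge1$ | Quasi-analytic | Every window determines all of $f$; the rate is never polynomial |
| Laplace, gamma with integer shape | $1/\phi$ is a polynomial | Local estimation is possible at a polynomial rate |
| $\sum_{j\ge1}j^{-2}\xi_j$ | $1/\phi=\prod_j(1+t^2/j^4)$ | Every window about the point gives the rate $(\log n)^{-2s}$ |
| Geometric on $\{0,1,\dots\}$ | $1/\phi=(1-qe^{it})/(1-q)$ | $[x-1,x]\subset I$ suffices for $f(x)$, and $[x-1,x]\subset\bar I$ is necessary |
| Uniform, Poisson | $1/\phi$ is not entire of exponential type | No window identifies $f(x)$ |
| Gamma with noninteger shape, inverse Gaussian, lognormal, stable of index $<1$ | $\phi$ is not meromorphic | No window identifies $f(x)$, or $P(a<X<b)$ for any finite $a<b$ |

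## 4. DISCUSSION

The Gaussian series of Rooney and the finite formula for Laplace error illustrate the only two ways in which deconvolution can be local. They respond to the smoothness of the error in opposite directions. Exponential decay of a nonvanishing $\phi$ makes every window informative about all of $f$, but it rules out polynomial rates. Polynomial decay permits polynomial rates from the complete sample. Under the moment condition of Theorem 3.3, however, it permits local estimation only when $1/\phi$ is exactly a polynomial.

Some questions remain open. Theorems 2.5–2.7 hold for every error distribution, but we have reduced quasi-analyticity to an explicit test only for the classes of Section 3. Its analogue for square integrable functions is the type problem solved by Poltoratski (2013), and we do not know whether the two notions always agree. The coefficients in (2.5) are obtained by duality and not in closed form. We have not determined the optimal rates for quasi-analytic errors, and all our results concern one dimension.
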